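# Lagrangian relaxation for the sum-of-radii problem: continuity and a polynomial-time approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time approximation scheme for partitioning the points of a metric space into at most $k$ clusters so as to minimize the sum of their radii. Both $k$ and the metric are part of the input, and the running time is $n^{2^{O(1/\epsilon)}}$. To our knowledge, the best previous polynomial-time guarantee was $3+\epsilon$. We also obtain a $(2+\epsilon)$-approximation algorithm for the sum of diameters, where no factor below 2 is possible unless $P=NP$. The proof follows the plan that Archer, Rajagopalan & Shmoys pursued for $k$-median: combine a Lagrangian-multiplier preserving algorithm with a continuity property. For the sum of radii, the number of clusters cannot be made continuous. We show that once the largest clusters have been guessed, a spatial form of continuity takes its place.

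## 1 Introduction

The sum-of-radii problem was one of the first problems after $k$-median to be attacked by the Lagrangian method of Jain & Vazirani [16]. An instance has a set $\mathcal C$ of *clients*, a set $\mathcal F$ of *facilities*, and an integer $1\le k\le|\mathcal C|$. The distances $c_{ij}$ on $\mathcal F\cup\mathcal C$ are rational, symmetric, and obey the triangle inequality. Distinct points may be at distance zero. Let $n=|\mathcal F|+|\mathcal C|$. The *radius* of a non-empty set $K\subseteq\mathcal C$ is
$$r(K)=\min_{i\in\mathcal F}\max_{j\in K}c_{ij},$$
and a facility attaining the minimum is a *center* of $K$. A *clustering* is a partition of $\mathcal C$ into non-empty *clusters*, and its cost is the sum of their radii. We seek a cheapest clustering with at most $k$ clusters, and denote its cost by $OPT$. Most of the literature treats the case $\mathcal F=\mathcal C$.

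The problem is NP-hard [13]. Our main result is that it has a polynomial-time approximation scheme.

**Theorem 1** *For every $\epsilon\in(0,1]$, there is a deterministic algorithm that finds a clustering with at most $k$ clusters and cost at most $(1+\epsilon)OPT$. Its running time is $n^{2^{O(1/\epsilon)}}$ times a polynomial in the input length.*

**Corollary 2** *For every fixed $\epsilon>0$, there are polynomial-time algorithms on metric instances that achieve*

*(a) a factor of $1+\epsilon$ when an opening cost $f_i\ge0$ is also charged for each center $i$, with or without the bound $k$;*

*(b) a factor of $2+\epsilon$ for minimizing the sum of the diameters of at most $k$ clusters.*

**Proof:** For (a), move each facility $i$ to the end of a new pendant edge of length $f_i$. This adds $f_i$ to its distance from every client. For (b), take $\mathcal F=\mathcal C$. The diameter of $K$ then lies between $r(K)$ and $2r(K)$, so we apply Theorem 1 with $\epsilon/2$. ∎

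Doddi et al. [11] showed that it is NP-hard to approximate the sum of diameters within any factor below 2, so the constant in (b) is optimal. For the sum of radii, Charikar & Panigrahy [8] gave the first constant factor, 3.504. Friggstad & Jamshidian [12] improved this to 3.389. Buchem, Ettmayr, Rosado & Wiese [4] reached $3+\epsilon$, which gives $6+\epsilon$ for diameters. These are the best polynomial-time bounds that we know of for general metrics. With time exponential in $k$, a factor of $2+\epsilon$ is known for radii [9]. Gibson et al. gave exact and near-exact algorithms in the plane [14], and a randomized *quasi-polynomial* approximation scheme for general metrics [13]. The latter raised the question that Theorem 1 answers.

The Lagrangian method replaces the bound $k$ by a price $z$ per cluster. An algorithm for the priced problem is *Lagrangian-multiplier preserving* (LMP) if it loses its approximation factor only on the radii, and nothing on the price. A search over $z$ gives one solution with too many clusters and one with too few, and combining the two normally costs a further factor.

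Archer, Rajagopalan & Shmoys [2] removed that factor for $k$-median. They made the Jain-Vazirani algorithm *continuous*, so that the number of centers changes by at most one at a time as $z$ varies. Their algorithm needs maximum independent sets, so it bounds an integrality gap but does not run in polynomial time. Polynomial-time substitutes for continuity were later found in [1, 10]. More recent work on $k$-median uses iterative rounding [5, 19].

We carry out both halves of the plan in [2] for the sum of radii, losing only $1+\epsilon$ in each. Both halves use a fact that also underlies [13]: clusters inside a ball of radius $R$ can be replaced by one cluster of radius at most $R$. A good solution therefore grows at most linearly, even when the metric expands rapidly.

In Section 2 we use this fact to cut two solutions into common blocks of small radius, so that we can pass from one to the other a block at a time. In Section 3 we use it to analyze a local search that builds clusters one scale at a time. Its error at each scale is charged only to the optimal clusters of that scale, so the errors do not compound.

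Several of our tools are standard. Guessing the largest clusters comes from [8], and a knapsack step for combining two solutions appears in [12, 17]. We also use ball growing [3], shifting [15], local moves that add a few centers and drop many [7], and the analysis of local search through small overlapping regions [6, 18].

## 2 Ensuring continuity for the sum of radii

For a facility $i$, let $B(i,R)=\{j\in\mathcal C:c_{ij}\le R\}$. For a family $\mathcal S$ of clusters, let $r(\mathcal S)$ be the sum of their radii. Given a price $z$, define the *weights*
$$w(K)=r(K)+z,\qquad w(\mathcal S)=r(\mathcal S)+z|\mathcal S|.$$
Removing clients from a cluster never increases its radius, and a cluster $K$ has diameter at most $2r(K)$. We use both facts without comment. The first lets us turn any cover by balls into a clustering without raising the cost or the count.

Our LMP guarantee is as follows. We prove it in Section 3.

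**Theorem 3** *Let $q$ be a positive integer and $M=2^{48q}$. Let $0<z\le13\rho$, and suppose that every client is within $\rho$ of a facility. In $n^{2^{O(q)}}\cdot\mathrm{poly}(\rho/z)$ steps, we can compute a clustering $\mathcal S$ with all radii at most $12M\rho$, such that*
$$r(\mathcal S)+z|\mathcal S|\le\Big(1+\frac3q\Big)r(\mathcal O)+z|\mathcal O|$$
*for every optimal solution $\mathcal O$ of the sum-of-radii instance whose radii are all at most $\rho$.*

**A bad example and what to ask for instead.** Continuity in the sense of [2] is impossible here. Let $\mathcal F=\mathcal C$ consist of $h\ge3$ points at mutual distance 1. Suppose that an LMP algorithm with factor $\alpha$ returns exactly $h-1$ clusters at price $z$. Its solution has weight $1+z(h-1)$. Comparison with $h$ singletons gives $z\ge1$. Comparison with a single cluster then gives $\alpha\ge1+z(h-2)\ge h-1$.

So the number of clusters must be allowed to jump. However, a jump that takes place inside a set of small radius is harmless, because we can make that whole set one cluster. The next theorem breaks the passage between two clusterings into such jumps, provided that their radii are small.

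**Theorem 4** *Let $q$ be a positive integer and $0<z\le\sigma$. Let $\mathcal A$ and $\mathcal B$ be clusterings with all radii at most $\sigma$. In polynomial time we can find a partition of $\mathcal C$ into blocks, and a clustering $\mathcal B'$, such that*

*(a) each block has radius at most $10q\sigma$, and each cluster of $\mathcal A$ or of $\mathcal B'$ lies in a single block;*

*(b) $w(\mathcal B')\le w(\mathcal B)+E$ and $z|\mathcal B'|\le z|\mathcal B|+E$, where $E=\frac{11}{q}\big(r(\mathcal A)+r(\mathcal B)\big)$.*

We may then choose between $\mathcal A$ and $\mathcal B'$ separately in each block. This is enough to meet the bound $k$.

**Theorem 5** *In the setting of Theorem 4, suppose that $q\ge44$ and $|\mathcal A|>k\ge|\mathcal B|$. Let $Y=\max(w(\mathcal A),w(\mathcal B))-zk$. In polynomial time we can find a clustering with at most $k$ clusters and cost at most $(1+\frac{88}{q})Y+10q\sigma$.*

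**Constructing the blocks.** We grow each block in the intersection graph of the two clusterings, measuring paths by radii.

**Proof of Theorem 4:** Form a bipartite graph with a node for each cluster of $\mathcal A$ and a node for each cluster of $\mathcal B$. Two nodes are adjacent if they lie on opposite sides and share a client. We delete nodes in rounds, and each round produces one block. Whenever we delete a $\mathcal B$-node, we also delete all of its neighbors. Hence every client of a remaining $\mathcal A$-node lies in a remaining $\mathcal B$-node.

While some $\mathcal A$-node remains, choose a remaining $\mathcal B$-node $K_0$ that has a neighbor. The *depth* of a node is the least total radius of the nodes on a path from $K_0$ to it in the remaining graph, counting both ends. By the triangle inequality, the clients of a node of depth $d$ are within $2d$ of a fixed center of $K_0$.

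For $h\ge1$, let $\mathcal L_h$ be the set of remaining $\mathcal B$-nodes of depth at most $2h\sigma$. This set contains $K_0$. Take the least $h\ge1$ for which one of the following cases holds, and use the first case that applies.

*Case 1:* $\mathcal L_{h+1}=\mathcal L_h$.

*Case 2:* $w(\mathcal L_h)\ge(4h+3)\sigma$.

*Case 3:* $h\ge q$ and $0<w(\mathcal L_{h+1}\setminus\mathcal L_h)\le11\sigma$.

We have $h\le2q$. Indeed, if no case holds for $h=q,\dots,2q-1$, then $w(\mathcal L_{2q})>11q\sigma\ge(8q+3)\sigma$, and Case 2 holds at $2q$.

The new block $P$ is the union of the remaining $\mathcal A$-nodes adjacent to $\mathcal L_h$. These nodes have depth at most $(2h+1)\sigma$, so
$$r(P)\le(4h+2)\sigma\le10q\sigma.$$
Their neighbors have depth at most $(2h+2)\sigma$, so $\mathcal L_{h+1}$ covers $P$. We delete these $\mathcal A$-nodes together with $\mathcal L_h$.

Next we define a partition $\mathcal B'_P$ of $P$. In Case 2, it is the single cluster $P$. In Cases 1 and 3, it consists of the non-empty sets $K\cap P$ with $K\in\mathcal L_{h+1}$. Let $\mathcal B'$ be the union of the families $\mathcal B'_P$ over all rounds. Then (a) holds.

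For (b), we compare $\mathcal B'_P$ with the deleted set $\mathcal L_h$. In Case 1, it has no greater weight and no more clusters. The same is true in Case 2, because $w(P)\le(4h+3)\sigma$. In Case 3,
$$w(\mathcal B'_P)\le w(\mathcal L_h)+11\sigma,\qquad z|\mathcal B'_P|\le z|\mathcal L_h|+11\sigma.$$

To pay for the excess in Case 3, take a path from $K_0$ to a node of $\mathcal L_{h+1}\setminus\mathcal L_h$. Let $K$ be the first $\mathcal B$-node on it outside $\mathcal L_h$. All nodes before $K$ are deleted in this round, and their total radius exceeds $2h\sigma-r(K)\ge q\sigma$. So the excess is at most $11/q$ times the total radius deleted in the round. Each node is deleted at most once, and summing over the rounds gives (b). ∎

**Exploiting the blocks.** The error $E$ involves $r(\mathcal B)$, which can be far larger than $Y$. In that situation, however, we need only a small fraction of $\mathcal B'$.

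**Proof of Theorem 5:** Let $\mathcal A_P$ be the set of clusters of $\mathcal A$ in block $P$, and consider the linear program
$$\begin{array}{ll}\min&\sum_P\big((1-x_P)\,r(\mathcal A_P)+x_P\,r(\mathcal B'_P)\big)\\[2pt] \text{such that:}&\sum_P\big((1-x_P)|\mathcal A_P|+x_P|\mathcal B'_P|\big)\le k\\[2pt]&0\le x_P\le1\quad\forall P.\end{array}$$
If it is feasible, take an optimal vertex, which has at most one fractional coordinate. Use $\mathcal A_P$ where $x_P=0$, use $\mathcal B'_P$ where $x_P=1$, and make the fractional block, if any, a single cluster. That block contributed at least 1 to the constraint, so we obtain at most $k$ clusters. Their cost is at most the LP value plus $10q\sigma$. We return the cheaper of this clustering and $\mathcal B$. If the LP is infeasible, we return $\mathcal B$.

Set $\beta=11/q\le\frac14$, $u=z(|\mathcal A|-k)>0$ and $v=z(k-|\mathcal B|)\ge0$. By the definition of $Y$,
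$$r(\mathcal A)+u\le Y,\qquad r(\mathcal B)\le Y+v,\qquad E\le\beta(2Y+v).$$

*Case 1:* $v\le8\beta Y$. Then $\mathcal B$ costs at most $(1+8\beta)Y$, as required.

*Case 2:* $v>8\beta Y$. Then $E<v/2$. Setting $v'=z(k-|\mathcal B'|)$, we get $v'\ge v-E>v/2$. Let $\theta=u/(u+v')$, so that $(1-\theta)|\mathcal A|+\theta|\mathcal B'|=k$. The point with all $x_P=\theta$ is therefore feasible, and its value is
$$(1-\theta)w(\mathcal A)+\theta w(\mathcal B')-zk\le Y+\theta E.$$
Since $\theta v\le uv/v'\le2u\le2Y$, we have $\theta E\le4\beta Y$. The rounded solution thus costs at most $(1+4\beta)Y+10q\sigma$. ∎

**Attaining at most $k$ clusters.** Theorem 5 needs a solution with at most $k$ clusters at a price comparable to the radii. The following procedure, $\mathrm{Net}(a)$, provides one. It is also the first step of the algorithm in Section 3.

Join two clients if their distance is at most $2a$. In each connected component, choose a maximal set of *leaders* that are pairwise more than $12a$ apart. Assign each client to a nearest leader in its component, and call the resulting clusters *cells*. The cell of a leader $p$ lies within distance $12a$ of $p$, so its diameter is at most $24a$. It also contains every client of the component that is within $6a$ of $p$.

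**Lemma 1.** *Let $\mathcal O$ be any clustering, and let $z\ge13a\ge0$. Suppose that a cell $Q$ of $\mathrm{Net}(a)$ meets only clusters of $\mathcal O$ of radius at most $a$. Then $Q$ contains at least one cluster of $\mathcal O$, and $w(Q)$ is at most the total weight of the clusters of $\mathcal O$ that it contains.*

**Proof:** Let $p$ be the leader of $Q$, and let $K\in\mathcal O$ contain $p$. Since $K$ has diameter at most $2a$, it lies in the component of $p$, and $K\subseteq Q$. If $K$ is the whole component, then $Q=K$ and we are done.

Otherwise some client $j\notin K$ is within $2a$ of a client of $K$. Then $j$ is in the same component and within $4a$ of $p$, so $j\in Q$. Its cluster $K'\in\mathcal O$ therefore has radius at most $a$. Thus $K'$ lies in the same component and within $6a$ of $p$, which gives $K'\subseteq Q$. A center of $K$ is within $13a$ of all of $Q$, so $w(Q)\le13a+z\le2z\le w(K)+w(K')$. ∎

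**Proof of Theorem 1:** Let $q=\lceil95/\epsilon\rceil$, $M=2^{48q}$ and $N=121q^2M$. We enumerate all lists of at most $\min(N,k)$ balls whose radii are facility-client distances. Each list that covers $\mathcal C$ gives a candidate solution. If some optimal solution has at most $N$ clusters, this finds an optimal one.

If $k>N$, we also process each list of exactly $N$ balls that leaves some clients uncovered. Let $\rho$ be the least radius in the list. Form the residual instance on the uncovered clients, with bound $k'=k-N$. Discard the list if some residual client has no facility within $\rho$, or if $\mathrm{Net}(\rho)$ has more than $k'$ cells. If $\rho=0$, use $\mathrm{Net}(0)$, which costs zero.

Otherwise let $z_i=i\rho/n$ for $1\le i\le13n$. For $i<13n$, let $\mathcal S_i$ be the output of Theorem 3 at price $z_i$. Let $\mathcal S_{13n}=\mathrm{Net}(\rho)$, whose radii are at most $13\rho$. Take the least $i$ with $|\mathcal S_i|\le k'$. If $i=1$, use $\mathcal S_1$. If $i>1$, apply Theorem 5 with $\mathcal A=\mathcal S_{i-1}$, $\mathcal B=\mathcal S_i$, $z=z_i$ and $\sigma=12M\rho$. Adding the listed balls gives a candidate with at most $k$ clusters.

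We return the cheapest candidate. Since $\rho/z_i\le n$, the running time is as claimed.

For the guarantee, fix an optimal solution with more than $N$ clusters. Consider the list of smallest enclosing balls of its $N$ clusters of largest radius, and let $g$ be the sum of these radii. Then $\rho\le OPT/N$. Restricting the other clusters to the uncovered clients gives a residual solution $\mathcal O$ with radii at most $\rho$ and cost at most $OPT-g$. No residual solution costs less than $OPT-g$, so $\mathcal O$ is optimal for the residual instance. If no client is uncovered, the list itself is optimal.

Otherwise, Lemma 1 with $a=\rho$ shows that $\mathrm{Net}(\rho)$ has at most $|\mathcal O|\le k'$ cells, so the list is not discarded. We may assume $\rho>0$. Lemma 1 (for $i=13n$) and Theorem 3 (for $i<13n$) give
$$r(\mathcal S_i)+z_i(|\mathcal S_i|-k')\le\Big(1+\frac3q\Big)r(\mathcal O)\qquad\text{for all }i.$$
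Changing the price by $\rho/n$ changes the left side by at most $\rho$. Hence $(1+\frac3q)r(\mathcal O)+\rho$ is an upper bound both on $r(\mathcal S_1)$ and on the quantity $Y$ of Theorem 5. In either event, our residual solution costs at most
$$\Big(1+\frac{88}q\Big)\Big(\Big(1+\frac3q\Big)r(\mathcal O)+\rho\Big)+120qM\rho\le\Big(1+\frac{94}q\Big)r(\mathcal O)+121qM\rho.$$
The last term is at most $OPT/q$. After adding $g$, the total is at most $(1+\frac{95}q)OPT\le(1+\epsilon)OPT$. ∎

## 3 A Lagrangian-multiplier preserving scheme

It remains to prove Theorem 3. Ordinary bounded swaps do not suit this problem, because undoing one large cluster may require many small ones. We therefore work upward through the scales. At each scale, the clusters of the previous scale are indivisible, and a cluster is undone by breaking it back into them.

**Algorithm description.** Set
$$m=48q,\qquad M=2^m,\qquad\gamma=\frac1{20Mq},\qquad t=\frac{3000M^2}{\gamma^2}.$$
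We run the following procedure for each *shift* $s\in\{0,\dots,m-1\}$, and return the output of least weight.

Define the thresholds $a_\ell=2^{m\ell-s}z/13$ for $\ell\ge0$, and let $L$ be the least index with $a_L\ge\rho$. Then
$$13a_0\le z\le13a_1,\qquad a_0\le\rho,\qquad a_L\le M\rho.$$
We start from $\mathcal W_0=\mathrm{Net}(a_0)$. For $\ell=1,\dots,L$, phase $\ell$ turns $\mathcal W_{\ell-1}$ into a clustering $\mathcal W_\ell$. The output is $\mathcal W_L$.

In phase $\ell$, we call the clusters of $\mathcal W_{\ell-1}$ *items*. The current clustering starts as $\mathcal W_{\ell-1}$, and each of its clusters is always a union of items. A *move* is specified by a list of at most $t$ balls, each of radius at most $12a_\ell$. It has two steps.

1. For each ball in turn, *extract* all items that are contained in it and have not yet been extracted in this move. If there are any, their union becomes a new cluster.
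2. For each old cluster, take the items that were not extracted. Either keep them together as one cluster or make each its own cluster, whichever weighs less.

The list may be empty. We apply a move whenever it lowers the weight by at least $a_{\ell-1}/q$. We also apply the empty move whenever it lowers the weight at all. When neither is possible, the phase ends, and the current clustering is $\mathcal W_\ell$.

Every cluster of $\mathcal W_\ell$ is a cell of $\mathcal W_0$ or lies in a ball of radius at most $12a_\ell$. Therefore
$$\text{every cluster of }\mathcal W_\ell\text{ has diameter at most }24a_\ell.\tag{1}$$
A cell has radius at most $\rho+12a_0\le13\rho$, so all radii in the output are at most $12M\rho$.

The initial weight is at most $26n\rho$. Each non-empty move that we apply lowers it by at least $a_0/q\ge z/(13Mq)$, and a phase never applies the empty move twice in a row. There are at most $n^2$ distinct balls, so a move can be found in $n^{O(t)}$ steps. Since $t=2^{O(q)}$ and $L=O(\log(2+\rho/z))$, this gives the running time in Theorem 3.

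**Proof of approximation factor.** Fix a shift and an optimal solution $\mathcal O$ with radii at most $\rho$. Let $\mathcal O_0$ consist of its clusters of radius at most $a_0$. For $1\le\ell\le L$, let $\mathcal O_\ell$ consist of those with radius in $(a_{\ell-1},a_\ell]$. We need three lemmas. The first is our only use of the optimality of $\mathcal O$.

**Lemma 2.** *The clusters of $\mathcal O$ contained in a ball $B(i,R)$ have total radius at most $R$.*

**Proof:** Otherwise, replacing them by their union would lower the cost without adding a cluster. ∎

For $\ell\ge1$, let $G_\ell$ be the graph on $\mathcal O_\ell$ in which two clusters are adjacent if some client of one is within $24a_\ell$ of some client of the other.

**Lemma 3.** *There are at most $|\mathcal O_\ell|$ families $\mathcal N\subseteq\mathcal O_\ell$, each of size at most $t$ and of total size at most $(1+\gamma)|\mathcal O_\ell|$, such that every non-empty clique of $G_\ell$ is contained in one of them.*

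**Proof:** While the graph is non-empty, choose a vertex $K$. Let $\mathcal N_h$ be the set of vertices within $h$ hops of $K$ in the remaining graph. Each hop crosses a gap of at most $24a_\ell$ and enters a cluster of diameter at most $2a_\ell$. So the clusters of $\mathcal N_h$ lie within $(1+26h)a_\ell$ of a center of $K$. Each has radius greater than $a_\ell/M$, and Lemma 2 gives
$$|\mathcal N_h|\le(1+26h)M.\tag{2}$$

Take the least $h\ge0$ with $|\mathcal N_{h+1}|\le(1+\gamma)|\mathcal N_h|$. Output the family $\mathcal N_{h+1}$, and delete $\mathcal N_h$. If $h\ge2$, then
$$\gamma^2h^2/4\le(1+\gamma)^h\le|\mathcal N_h|\le27hM.$$
Hence $h\le108M/\gamma^2$ in all cases, and (2) gives $|\mathcal N_{h+1}|\le t$.

The deleted sets are non-empty and partition $\mathcal O_\ell$, which bounds the number of families and their total size. Finally, consider the first round that deletes a vertex of a given clique. The whole clique is still present at the start of that round, so it lies in $\mathcal N_{h+1}$. ∎

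Call a set of clients *$\ell$-free* if it meets no cluster of $\mathcal O$ of radius greater than $a_\ell$. Let $\Phi_\ell$ be the total weight of the $\ell$-free clusters of $\mathcal W_\ell$. The other clusters of $\mathcal W_\ell$ may be very expensive, but we do not need to bound their weight: each fits inside a slight enlargement of an optimal ball from a later phase. By Lemma 1 and the choice of $L$,
$$\Phi_0\le w(\mathcal O_0),\qquad\Phi_L=w(\mathcal W_L).\tag{3}$$

**Lemma 4.** *For $1\le\ell\le L$,*
$$\Phi_\ell\le\Phi_{\ell-1}+w(\mathcal O_\ell)+24a_{\ell-1}|\mathcal O_\ell|+\frac2q\,r(\mathcal O_\ell).$$

**Proof:** For $K\in\mathcal O_\ell$, let $B_K$ be the ball of radius $R_K=r(K)+24a_{\ell-1}$ around a center of $K$. By (1), $B_K$ contains every item that meets $K$. Also $R_K\le7a_\ell$ and $R_K+z\le20a_\ell$. Each family $\mathcal N$ of Lemma 3 therefore defines a legal move, with balls $B_K$ for $K\in\mathcal N$.

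For an $\ell$-free cluster $Q\in\mathcal W_\ell$, let $u(Q)$ be the total weight of its $(\ell-1)$-free items. These clusters are disjoint, so $\sum_Qu(Q)\le\Phi_{\ell-1}$. It remains to bound $\sum_Q(w(Q)-u(Q))$.

*Case 1:* $Q$ meets no cluster of $\mathcal O_\ell$. Then all of its items are $(\ell-1)$-free. The empty move does not lower the weight of $\mathcal W_\ell$, so $w(Q)\le u(Q)$.

*Case 2:* $Q$ meets some cluster of $\mathcal O_\ell$. By (1), the clusters of $\mathcal O_\ell$ that it meets form a clique of $G_\ell$. Assign $Q$ to one family $\mathcal N$ containing this clique. The move of $\mathcal N$ extracts every item of $Q$ that meets a cluster of $\mathcal O_\ell$. All remaining items of $Q$ are $(\ell-1)$-free, so after step 2 they contribute weight at most $u(Q)$.

Now consider applying the move of one family $\mathcal N$ to $\mathcal W_\ell$. The new clusters weigh at most $\sum_{K\in\mathcal N}(R_K+z)$. Each $Q$ assigned to $\mathcal N$ saves at least $w(Q)-u(Q)$, and the contribution of no other old cluster increases. Since the phase has ended, the net saving is less than $a_{\ell-1}/q$. Thus
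$$\sum_{Q\text{ assigned to }\mathcal N}\big(w(Q)-u(Q)\big)\le\sum_{K\in\mathcal N}(R_K+z)+\frac{a_{\ell-1}}q.$$

We sum this over the families. The first occurrences of the clusters $K\in\mathcal O_\ell$ contribute $w(\mathcal O_\ell)+24a_{\ell-1}|\mathcal O_\ell|$. There are at most $\gamma|\mathcal O_\ell|$ further occurrences, which contribute at most
$$20a_\ell\,\gamma|\mathcal O_\ell|=a_{\ell-1}|\mathcal O_\ell|/q.$$
The terms $a_{\ell-1}/q$ contribute at most the same amount. Since $a_{\ell-1}|\mathcal O_\ell|\le r(\mathcal O_\ell)$, the lemma follows. ∎

**Proof of Theorem 3:** For a shift $s$, set $a(K,s)=a_{\ell-1}$ if $K\in\mathcal O_\ell$ with $\ell\ge1$, and $a(K,s)=0$ if $K\in\mathcal O_0$. Summing Lemma 4 over the phases and using (3), we get
$$w(\mathcal W_L)\le w(\mathcal O)+\frac2q\,r(\mathcal O)+24\sum_{K\in\mathcal O}a(K,s).$$

Fix $K$. Each non-zero value $a(K,s)$ is less than $r(K)$ and has the form $2^ez/13$ with $e\equiv-s\pmod m$. Different shifts give different exponents, so $\sum_sa(K,s)\le2r(K)$. Hence for some shift, the last term above is at most $48\,r(\mathcal O)/m=r(\mathcal O)/q$. The output of least weight therefore has weight at most $(1+\frac3q)r(\mathcal O)+z|\mathcal O|$. ∎

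## 4 Final thoughts

The exponent in our running time is exponential in $1/\epsilon$, so the scheme is of theoretical interest only. The cause is the ratio $M$ between consecutive thresholds, which must be large for the enlargements to be cheap on average. It would be interesting to reach $n^{\mathrm{poly}(1/\epsilon)}$, perhaps by letting the scales overlap.

We have not treated outliers or lower bounds on cluster sizes, for which [4] gives constant factors. Outliers introduce a second multiplier, and the knapsack step in Theorem 5 would have to respect two budgets at once.

Finally, our results do not improve the bound in [2] on the integrality gap of the $k$-median LP. Both Lemma 2 and Theorem 4 rely on the fact that a ball costs the same however many clients it holds, and this fails for $k$-median. What may carry over to other problems is the weaker target. It suffices to confine each jump to a part of the instance that can be served cheaply with the fewest possible centers.
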